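# The Wrapping Effect in Data-Driven Reachability Analysis with Christoffel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublevel sets of the empirical inverse Christoffel function estimate a reachable set from simulations. We determine what happens when this estimator is advanced in $T$ steps, each started from $N$ uniform samples of the previous estimate. For every system with constant divergence and every initial set, the volume is overestimated by a factor of at least $e^{cT/\sqrt N}$ with high probability, where $c>0$ depends only on the dimension and the polynomial order. For a smooth nonlinear system started from an ellipsoid, we identify the limit of the estimates as $T\to\infty$ with $T/\sqrt N$ convergent. At every order, this limit is a family of ellipsoids governed by an explicit differential equation. Examples show that the rate $T/\sqrt N$ is exact for linear systems, and that the limit can blow up in finite time for a quadratic system that preserves area.

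## I. Introduction

Reachability analysis verifies safety by enclosing the states that a system can attain. Long horizons are usually treated in short steps, with each enclosure serving as the next initial set. Any excess is then propagated and enclosed again. The resulting growth is the *wrapping effect* [7], and limiting it has shaped the design of ellipsoidal and zonotopic methods [8], [9].

When only a simulator is available, enclosures can be fitted to sampled trajectories. Devonport, Yang, El Ghaoui and Arcak [1] use the smallest sublevel set of an empirical inverse Christoffel function [6] that contains the samples, and they bound the probability mass it misses. Later work gives PAC-Bayesian [2] and conformal [3] guarantees, compares such guarantees [4], and proves limits on the Hausdorff accuracy of sampling methods [5]. These results concern a single fit. The authors of [3] point out that their construction does not readily extend to longer horizons.

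This paper asks whether the estimator of [1] has a wrapping effect when it is restarted from its own output. There is reason to hope that it does not. It commutes with affine maps, so the rotations that defeat interval methods are harmless. Given exact moments, it also reproduces a uniformly sampled ellipsoid exactly at every order.

We show that it wraps in two distinct ways. The first is statistical: although one fit misses only $O(\log N/N)$ of the mass, it adds a relative volume of order at least $N^{-1/2}$, whatever the shape of the set. The second is geometric: near an ellipsoid, each fit contracts every non-ellipsoidal feature, so frequent restarts turn a method of any order into an ellipsoidal method. To our knowledge, neither effect has been studied for this estimator.

Differential equations for enclosing ellipsoids are familiar in model-based reachability [10], where that shape is imposed by design. Our stability argument linearizes an affine-equivariant map in spherical harmonics, as Fish, Nazarov, Ryabogin and Zvavitch [11] did for intersection bodies. Degradation from refitting to one's own samples has also been studied for generative models [12].

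### Notation

Throughout, $n\ge2$ and $k\ge1$. We write $|A|$ for the Lebesgue measure of a set, $\mathcal P_k$ for the polynomials of degree at most $k$ on $\mathbb R^n$, and $d=\dim\mathcal P_k$, $D=\dim\mathcal P_{2k}$. The closed unit ball is $B$, and $\beta,\sigma$ are the uniform probability measures on $B$ and $\mathbb S^{n-1}$. The spherical harmonics of degree $l$ form the space $\mathcal H_l\subset L^2(\sigma)$. The orthogonal projections onto $\mathcal H_1\oplus\mathcal H_2$ and $\mathcal H'=\bigoplus_{3\le l\le 2k}\mathcal H_l$ are $\Pi$ and $\Pi'$. A vector field $F$ has normal component $F^\perp(\xi)=F(\xi)\cdot\xi$ on the sphere.

## II. Preliminaries

### A. Reachability over Several Steps

Consider $\dot x=f(t,x)$, where $f$ is $C^2$ and solutions exist throughout $[t_0,t_1]$. Let $h=(t_1-t_0)/T$, and let $\Phi_i$ be the transition map from $t_0+ih$ to $t_0+(i+1)h$. Given a compact initial set $R_0$ of positive volume, the reachable sets are $R_{i+1}=\Phi_i(R_i)$.

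The system has *constant divergence* if $\operatorname{div}_xf$ does not depend on $x$. Each $\Phi_i$ then has constant Jacobian determinant and sends uniform distributions to uniform distributions. Linear and Hamiltonian systems have this property.

**Problem 1.** Suppose that each $R_{i+1}$ is estimated from simulations started in the estimate of $R_i$. Determine how the final estimate depends on $T$, $N$ and the order $k$.

### B. Christoffel Functions

Let $z$ be a vector of basis polynomials for $\mathcal P_k$. The inverse Christoffel function of a probability measure $\mu$ is
$$C_\mu(x)=z(x)^\top\Big(\int zz^\top d\mu\Big)^{-1}z(x)=\max_{0\ne p\in\mathcal P_k}\frac{p(x)^2}{\mu(p^2)},\tag{1}$$
where $\mu(p^2)=\int p^2d\mu$. It satisfies $\mu(C_\mu)=d$. For samples $x^{(1)},\dots,x^{(N)}$ with empirical measure $\hat\mu$, the estimate of [1] is
$$\hat S=\{C\le\alpha\},\qquad C=C_{\hat\mu},\qquad \alpha=\max_jC(x^{(j)}).\tag{2}$$
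This set is compact, and by (1) its construction commutes with invertible affine maps.

### C. The Unit Ball

Define the Gegenbauer polynomials $q_j$ by $(1-2rt+r^2)^{-n/2}=\sum_jq_j(t)r^j$, and put
$$Z=\sum_{j=0}^k\frac{n+2j}{n}q_j,\qquad Z^2=\sum_{j=0}^{2k}a_jq_j,\qquad \zeta=2Z'(1).$$
For $|\xi|=1$ write $Z_\xi(y)=Z(\xi\cdot y)$. Two operators will describe how the estimate responds to a boundary displacement $v$ and to a flow $F$:
$$Pv(\xi)=\frac n\zeta\int Z_\xi^2\,v\,d\sigma,\qquad QF(\xi)=\frac1\zeta\int F\cdot\nabla(Z_\xi^2)\,d\beta .$$
For $1\le l\le 2k$, set
$$\rho_l=\frac n\zeta\sum_{j=l,l+2,\dots}a_j,\qquad \tau_l=\frac1{\zeta^2}\sum_{j=l,l+2,\dots}\frac{n\,a_j^2}{n+2j}.$$

**Lemma 1.**

(a) The polynomial $Z_\xi$ represents evaluation at $\xi$ in $\mathcal P_k\subset L^2(\beta)$. The function $C_\beta-Z(1)$ is radial, has the sign of $|x|-1$, and has radial derivative $\zeta>0$ on the sphere.

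(b) On $\mathcal H_l$, the operator $P$ is multiplication by $\rho_l$. We have $\rho_1=\rho_2=1$ and $0\le\rho_l<1$ for $l\ge3$.

(c) If $F$ has constant divergence, then $\Pi QF=\Pi F^\perp$.

(d) If $y\sim\beta$, the covariance operator of the random function $\xi\mapsto Z_\xi(y)^2/\zeta$ is multiplication by $\tau_l$ on $\mathcal H_l$.

*Proof.* We use the lifting behind Xu's formula for the kernel of the ball [13]. The measure $\beta$ is the projection of the uniform measure on $\mathbb S^{n+1}$, where $\frac{n+2j}{n}q_j(X\cdot Y)$ is the reproducing kernel of the harmonics of degree $j$ [15]. Among polynomials of degree at most $k$ on that sphere, $\mathcal P_k$ is the subspace invariant under rotation of the last two coordinates. Averaging $Z(X\cdot Y)$ over these rotations gives the first claim, and also
$$C_\beta(x)=\frac1{2\pi}\int_0^{2\pi}Z\big(1+(|x|^2-1)(1-\cos\theta)\big)\,d\theta .$$
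Both sides are polynomials, so this holds on all of $\mathbb R^n$. Since $Z<Z(1)$ on $[-1,1)$ and $Z'>0$ on $[1,\infty)$, part (a) follows.

Expanding the Poisson kernel shows that $(q_l-q_{l-2})(\xi\cdot\eta)$ reproduces $\mathcal H_l$. Thus $q_j(\xi\cdot\eta)$ is the kernel of the projection onto $\mathcal H_j\oplus\mathcal H_{j-2}\oplus\cdots$, which gives the eigenvalues of $P$. It also gives (d), because orthogonality on $\mathbb S^{n+1}$ shows that the covariance kernel is $\zeta^{-2}\sum_{j\ge1}\frac{na_j^2}{n+2j}q_j(\xi\cdot\eta)$.

If $F$ has constant divergence, the divergence theorem gives
$$QF=PF^\perp-\zeta^{-1}Z(1)\operatorname{div}F.\tag{3}$$
If $F$ is affine, then $F\cdot\nabla Z_\xi\in\mathcal P_k$, so the reproducing property gives $QF(\xi)=\frac2\zeta(F\cdot\nabla Z_\xi)(\xi)=F^\perp(\xi)$. Normal components of divergence-free affine fields span $\mathcal H_1\oplus\mathcal H_2$. Hence $\rho_1=\rho_2=1$, and (3) yields (c).

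Finally, each product $q_iq_j$ has nonnegative Gegenbauer coefficients, because it is a product of positive semidefinite kernels. Therefore all $a_j\ge0$. The terms $q_0q_1$ and $q_1^2$ give $a_1,a_2>0$, so $0\le\rho_l<1$ for $l\ge3$. ∎

For example, $n=k=2$ gives $\rho_3=3/7$ and $\rho_4=9/28$.

## III. Restarted Christoffel Level Sets as Reachable Set Approximations

Algorithm 1 applies (2) once per step, using the uniform distribution as the instrumental distribution of [1].

> **Algorithm 1: Christoffel reachability with restarts.**
>
> **Input:** maps $\Phi_0,\dots,\Phi_{T-1}$, initial set $R_0$, order $k$, sample size $N>D$.
>
> **Output:** estimates $\hat R_1,\dots,\hat R_T$.
>
> Set $\hat R_0=R_0$. For $i=0,\dots,T-1$:
> 1. Draw $N$ independent uniform points from $\hat R_i$ and apply $\Phi_i$ to each.
> 2. Let $\hat R_{i+1}$ be the set (2) computed from the images.

**Theorem 1.** There are $c>0$ and $N_0$, depending only on $n$ and $k$, with the following property. For every system with constant divergence, every $R_0$, every $T$ and every $N\ge N_0$,
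$$\mathbb P\Big(|\hat R_T|\ge e^{cT/\sqrt N}\,|R_T|\Big)\ge1-e^{-cT}.$$

No control on the shapes of the sets is assumed. They may be thin, folded or disconnected. The theorem says that keeping the volume ratio bounded requires on the order of $T^2$ samples per step.

The second theorem describes the algorithm when it is given that many. Let $g_l$ be independent standard Gaussian vectors in $\mathcal H_l$, and define
$$G=\sum_{l=1}^{2k}\sqrt{\frac{2\tau_l}{1+\rho_l}}\;g_l .$$
A *frame* is a pair $(\bar x,A)$ with $A$ invertible, representing the ellipsoid $\bar x+AB$. In this frame the vector field is $F(y)=A^{-1}f(t,\bar x+Ay)$. Write
$$\Pi QF(\xi)=b\cdot\xi+\xi^\top\Lambda\xi,\qquad \psi=F^\perp-\Pi QF,$$
with $\Lambda$ symmetric and traceless. For $s\ge0$, consider
$$\dot{\bar x}=Ab,\qquad \dot A=A(\Lambda+gI),\qquad g=\mathbb E\max_{|\xi|=1}\big[\psi(\xi)+sG(\xi)\big].\tag{4}$$
The right-hand side is locally Lipschitz.

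**Theorem 2.** Let $R_0=\bar x_0+A_0B$, and suppose that the solution of (4) from $(\bar x_0,A_0)$ exists on $[t_0,t_1]$. Fix $k$, and let $T,N\to\infty$ with $1/(h\sqrt N)\to s<\infty$. For every $\epsilon>0$, with probability tending to one,
$$\bar x(t)+(1-\epsilon)A(t)B\ \subset\ \hat R_i\ \subset\ \bar x(t)+(1+\epsilon)A(t)B$$
for all $0\le i\le T$, where $t=t_0+ih$.

This theorem does not require constant divergence. When the divergence is constant and $s=0$, Lemma 1(c) removes every occurrence of $k$ from (4). In that case **all orders have the same limit as order one**.

### A. Proof of Theorem 1

We use the following two results, together with standard probability inequalities [16].

**Lemma 2** (Remez and Markov [14]). Let $p$ be a univariate polynomial of degree at most $m$, let $J$ be an interval, and let $E\subset J$ have positive measure. Then
$$\sup_J|p|\le\Big(\frac{4|J|}{|E|}\Big)^m\sup_E|p|,\qquad \sup_J|p'|\le\frac{2m^2}{|J|}\sup_J|p| .$$

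**Lemma 3** ([1], Lemma 1 and Theorem 1). The sets $\{q\le0\}$ with $q\in\mathcal P_{2k}$ have VC dimension at most $D$. For iid samples from an absolutely continuous $\mu$, the coverage $Y=\mu(\hat S)$ satisfies
$$\mathbb P(Y<1-\epsilon)\le4(40/\epsilon)^De^{-N\epsilon/5},\qquad 0<\epsilon<1 .$$

We also need a bound for very small coverage:
$$\mathbb P(Y\le u)\le2(4N/u)^D(5u)^N,\qquad 0<u\le1/10.\tag{5}$$
To prove it, draw $\lceil N/u\rceil$ additional samples. If $Y\le u$, then with conditional probability at least $1/2$, at most $4N$ of them lie in $\hat S$. By Sauer's lemma, the class cuts out at most $(4N/u)^D$ subsets of the combined sample. After a random permutation, a given subset of size at most $5N$ contains the first $N$ points with probability at most $(5u)^N$. This proves (5). In particular, all estimates in Algorithm 1 have positive volume almost surely.

The main step is a lower bound for one fit that is uniform over all sets.

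**Lemma 4.** There is $c_0=c_0(n,k)>0$ such that, for $N\ge N_0(n,k)$ and uniform samples from any compact $\Omega$ of positive volume,
$$\mathbb P\big(|\hat S\triangle\Omega|\le c_0|\Omega|/\sqrt N\big)\le1/2 .$$

*Proof.* Rescale so that $|\Omega|=1$. Let $\mu$ be uniform on $\Omega$, and put $\eta=c_0/\sqrt N$ with $c_0\le1$. The constants $K_j$, and the lower bounds required of $N$, depend only on $n$ and $k$. Set $K_1=4d\,8^{2k}$.

Call a sample *good* if $|\hat S\triangle\Omega|\le\eta$ and $\hat\mu,\mu$ differ by at most $1/(8K_1)$ on every set of the class in Lemma 3. By the VC law of large numbers, the second condition has probability tending to one, uniformly in $\Omega$. It therefore suffices to derive a contradiction from $\mathbb P(\text{good})\ge1/3$.

*Step 1: reduction to bounded features.* Consider a good sample. On any line, $C=\alpha$ at the ends of each component of $\hat S$. By Lemma 2, the set $\{C\le8^{-2k}\alpha\}$ fills at most half of that component. Its volume is thus at most $(1+\eta)/2$, and its complement has empirical mass at least $1/4$. Since $\hat\mu(C)=d$, we obtain $\alpha\le K_1$. By (1),
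$$p^2\le K_1\hat\mu(p^2)\quad\text{on }\hat S,\qquad p\in\mathcal P_k.\tag{6}$$
The set $\{p^2\ge\hat\mu(p^2)/2\}$ consequently has empirical mass at least $1/(2K_1)$, and $\mu$-mass at least $3/(8K_1)$.

Fix the output $S$ of one good sample. Since $|\Omega\setminus S|\le\eta$, every good sample satisfies $\hat\mu(p^2)\le8K_1\int_{S\cap\Omega}p^2$. By (6), every good output, including $S$, lies in the deterministic set
$$U=\Big\{x:\ p(x)^2\le K_2\int_{S\cap\Omega}p^2\ \text{ for all }p\in\mathcal P_k\Big\},\qquad K_2=8K_1^2 .$$
Let $\nu$ be uniform on $\Omega\cap U$. Its density is at least one on $S\cap\Omega$, so $C_\nu\le K_2$ on $U$. Conditioning all samples to lie in $U$ can only increase the probability of being good. From now on we sample from $\nu$.

*Step 2: two boundary points.* Let $\ell$ be the coordinate $x_1$, standardized to have mean zero and variance one under $\nu$. Since $|\ell|\le K_2$ on $U$, its positive and negative parts each have mean at least $1/(2K_2)$. Each of the sets $\{\pm\ell\ge1/(4K_2)\}$ therefore has $\nu$-mass at least $1/(4K_2^2)$. Each meets $S$ in volume at least $4\theta$, where $\theta=1/(32K_2^2)$.

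Index the lines parallel to the last coordinate axis by $u\in\mathbb R^{n-1}$, and denote sections by a subscript. Note that $\ell$ is constant on these lines. Put $L(u)=|S_u|$ and $e(u)=|S_u\triangle\hat S_u|$, and let $C^*$ be the inverse Christoffel function of $\nu$ of order $2k$. Consider the conditions
$$\mathbb E[e(u)\mid\text{good}]\le\frac{2\eta L(u)}\theta,\qquad |S_u\setminus\Omega_u|\le\frac{\eta L(u)}\theta,\qquad \int_{S_u\cap\Omega_u}C^*\le\frac{DL(u)}\theta .\tag{7}$$
The left sides have integrals in $u$ at most $2\eta$, $\eta$ and $D$. Each condition thus fails on lines carrying at most $\theta$ of the volume of $S$. We can therefore fix two lines $u_\pm$ satisfying (7), with $L(u_\pm)>0$ and $\pm\ell\ge1/(4K_2)$. With probability at least $1/6$, the sample is good and
$$e(u_\pm)\le\eta'L(u_\pm),\qquad \eta'=8\eta/\theta.\tag{8}$$

Work on either line, and write $L=L(u_\pm)$. The section of $S$ consists of at most $k$ closed intervals. The longest, $I$, has length at least $L/k$. Call an interval or gap *long* if its length exceeds $2\eta'L$. Let $\Gamma$ be the first long gap above $I$, possibly unbounded, and let $x_\pm$ be the upper endpoint of the last long interval below $\Gamma$. This point is deterministic and lies within $4k\eta'L$ of $\Gamma$. The segment $J$ of length $4L$ centered at $x_\pm$ contains $I$.

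Under (8), the set $\hat S$ contains a point at most $2\eta'L$ below $x_\pm$, and it omits a point in the first $2\eta'L$ of $\Gamma$. Hence $C=\alpha$ somewhere within $(4k+2)\eta'L$ of $x_\pm$. Also $0\le C\le K_1$ on half of $I$, so Lemma 2 bounds the derivative of $C$ along $J$ by a constant times $1/L$. It follows that
$$\mathbb P\big(|C(x_+)-C(x_-)|\le K_3\eta\big)\ge1/6.\tag{9}$$
The last two conditions in (7) give $C^*\le4kD/\theta$ on a subset of $I$ of length at least $L/(2k)$. Lemma 2 then gives $C^*(x_\pm)\le K_4$.

*Step 3: the two values fluctuate.* Choose a $\nu$-orthonormal basis $z$ beginning with $1,\ell$, and put $z_\pm=z(x_\pm)$. We have $|z|^2\le K_2$ on $U$. The empirical moment matrix is $I+H$, where $\mathbb E\|H\|_F^2\le K_2^2/N$. With probability at least $11/12$ we have $\|H\|_F^2\le12K_2^2/N$, and expanding the inverse gives
$$C(x_+)-C(x_-)=\text{const}-\frac1N\sum_j\phi(x^{(j)})+O(1/N),\tag{10}$$
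where $\phi=(z_+^\top z)^2-(z_-^\top z)^2\in\mathcal P_{2k}$. This polynomial is bounded by $K_2^2$ on $U$, and
$$\phi(x_+)-\phi(x_-)=\|z_+z_+^\top-z_-z_-^\top\|_F^2\ge\big(\ell(x_+)-\ell(x_-)\big)^2\ge\frac1{4K_2^2}.$$
On the other hand, (1) at order $2k$ gives $|\phi(x_\pm)-\nu(\phi)|^2\le K_4\operatorname{Var}_\nu\phi$. Hence $\operatorname{Var}_\nu\phi\ge1/K_5$.

By (9) and (10), with probability at least $1/12$ the sum $N^{-1/2}\sum_j\phi(x^{(j)})$ lies in a fixed interval of length $2K_3c_0+O(N^{-1/2})$. The Berry–Esseen theorem bounds this probability by $K_6(c_0+N^{-1/2})$. This is a contradiction for small $c_0$ and large $N$. ∎

*Proof of Theorem 1.* We first claim that $\mathbb E\,Y^{-\sqrt N}\to1$, uniformly in $\Omega$. On $\{Y\le1/10\}$, summing (5) over dyadic ranges gives a vanishing contribution. Elsewhere $Y^{-\sqrt N}\le e^{10\sqrt N(1-Y)}$, and the claim follows by integrating the tail bound of Lemma 3 over $\epsilon\ge N^{-2/3}$.

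Now put
$$X=\frac{|\hat S|}{|\Omega|}=1+\frac{|\hat S\triangle\Omega|}{|\Omega|}-2(1-Y).$$
We always have $X\ge Y$. By Lemmas 3 and 4, $\sqrt N\log X\ge c_0/2$ with probability at least $1/3$. Therefore
$$\mathbb E\,X^{-\sqrt N}\le\mathbb E\,Y^{-\sqrt N}-\tfrac13\big(1-e^{-c_0/2}\big)\le e^{-2c}$$
for some $c>0$ and all large $N$.

Apply this bound, conditionally on the past, with $\Omega=\Phi_i(\hat R_i)$. The Jacobians are constant, so the $T$ resulting ratios have product $|\hat R_T|/|R_T|$. Thus $\mathbb E(|\hat R_T|/|R_T|)^{-\sqrt N}\le e^{-2cT}$, and Markov's inequality completes the proof. ∎

### B. Proof of Theorem 2

Fix a compact set $\mathcal N$ of frames containing the solution of (4) in its interior. All estimates below are uniform over $\mathcal N$ and $[t_0,t_1]$. Put $\lambda=h\log T$, and note that $N^{-1/2}=O(h)$ and $\lambda^{3/2}=o(h)$.

Let $B_v=\{r\xi:|\xi|=1,\ 0\le r\le1+v(\xi)\}$. We say that $\Omega$ has *profile $v$ with error $\delta$* if $B_{v-\delta}\subset\Omega\subset B_{v+\delta}$. Our profiles lie in the finite-dimensional space $\bigoplus_{l\le2k}\mathcal H_l$, where all norms are equivalent. We use the $L^2(\sigma)$ norm.

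**Lemma 5.** Suppose that, in a frame $(\bar x,A)\in\mathcal N$, the current estimate $\Omega$ has profile $v\in\mathcal H'$ with error $\lambda^{3/2}$, and that $\|v\|\le\lambda$. Except with probability $O(T^{-2})$, the next estimate has a profile $v^+\in\mathcal H'$ with error $O(\lambda^2)$ in the frame
$$\bar x^+=\bar x+A\hat b,\qquad A^+=A(I+\hat\Lambda+mI).\tag{11}$$
Here $\hat\Lambda$ is symmetric and traceless, and with $w(\xi)=\hat b\cdot\xi+\xi^\top\hat\Lambda\xi$,
$$\begin{aligned}
v^+&=Pv+h\Pi'QF+N^{-1/2}\Pi'W+o(h),\\
w&=h\Pi QF+N^{-1/2}\Pi W+o(h),\\
m&=\max\big[hF^\perp-w-(v^+-v)\big]+o(h).
\end{aligned}\tag{12}$$
The centered random function $W$ is defined in the proof, and $\|W\|=O(\sqrt{\log T})$ on the same event.

*Proof.* In the given frame, the transition map is $\Psi(y)=y+hF(y)+O(h^2)$. Let $z$ be $\beta$-orthonormal, and let $y^{(j)}$ be the samples from $\Omega$. Rescaling the moment matrix does not change (2), so we may take it to be
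$$I+H=\frac{|\Omega|}{|B|}\,\frac1N\sum_j(zz^\top)\big(\Psi(y^{(j)})\big).$$
Integration in polar coordinates gives
$$\mathbb EH=n\int zz^\top v\,d\sigma+h\int F\cdot\nabla(zz^\top)\,d\beta+O(\lambda^{3/2}).$$
Set $u(\xi)=z(\xi)^\top Hz(\xi)/\zeta$ and $W=\sqrt N(u-\mathbb Eu)$. Since $z(\xi)^\top z=Z_\xi$,
$$u=Pv+hQF+N^{-1/2}W+o(h).\tag{13}$$
By Hoeffding's inequality, $\|H-\mathbb EH\|=O(\sqrt{\log T/N})$ except with probability $O(T^{-2})$. In particular, $H=O(\lambda)$.

Consequently $C=(1+O(\lambda))C_\beta$ on all of $\mathbb R^n$. For $r=O(\lambda)$, expanding $(I+H)^{-1}$ and using Lemma 1(a) gives
$$\begin{aligned}
C((1+r)\xi)&=Z(1)+\zeta\,[r-u(\xi)]+O(\lambda^2),\\
C\big(\Psi((1+r)\xi)\big)&=Z(1)+\zeta\,[r+hF^\perp(\xi)-u(\xi)]+O(\lambda^2).
\end{aligned}\tag{14}$$
Lemma 1(a) also bounds $|C_\beta(x)-Z(1)|$ below by a positive multiple of $\min\{1,\big||x|-1\big|\}$. Thus, for a level within $O(\lambda)$ of $Z(1)$, all points inside a shell of width $O(\lambda)$ around the sphere lie below the level, and all points outside it lie above. Only the shell itself, where (14) applies, needs to be examined.

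We claim that
$$m_0:=\frac{\alpha-Z(1)}{\zeta}=\max\big[v+hF^\perp-u\big]+o(h).\tag{15}$$
The upper bound follows from (14) and the profile of $\Omega$. For the lower bound, put $\omega=(\log T)^{-2}$. Consider the points $(1+r)\xi$ for which $\xi$ is within $\omega$ of a maximizer and $0\le v(\xi)-\lambda^{3/2}-r\le\omega\lambda$. They form a subset of $\Omega$ with volume of order $\omega^n\lambda$. Since $N$ is at least a constant times $T^2$, this subset contains a sample except with probability $O(T^{-2})$. The function being maximized has Lipschitz constant $O(\lambda)$, so that sample attains (15) up to $O(\omega\lambda+\lambda^{3/2})=o(h)$.

By (14), the new estimate has profile $u+m_0$ with error $O(\lambda^2)$. Decompose $u+m_0=m+w+v^+$, where $m$ is constant, $w=\Pi u$ and $v^+=\Pi'u$. Within the shell, the map $y\mapsto\hat b+(I+\hat\Lambda+mI)y$ changes the radius by $m+w(\xi)+O(\lambda^2)$ and the direction by $O(\lambda)$. The profile in the frame (11) is therefore $v^+$, with error $O(\lambda^2)$. Equations (13) and (15) give (12). ∎

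*Proof of Theorem 2.* Choose $\rho\in(0,1)$ with $\rho_l\le\rho$ for all $l\ge3$. Start from $v_0=0$ and apply Lemma 5 repeatedly. Its hypothesis on the profile persists, because $\|v_{i+1}\|\le\rho\lambda+o(\lambda)\le\lambda$.

Stop, and freeze the frame and $F_i$, if the frame leaves $\mathcal N$ or an exceptional event occurs. Exceptional events have total probability $O(1/T)$. Call a sequence of errors *negligible* if the sum of their norms before stopping tends to zero in probability. The rest of the proof is an averaging argument of the kind used in stochastic approximation [17].

*Independent noise.* At each step, the uniform law on $\Omega$ is within $O(\lambda)$ of $\beta$ in total variation. Couple each sample, independently, to a point $\tilde y^{(j)}\sim\beta$ that agrees with it with probability $1-O(\lambda)$. Define
$$\tilde W_i(\xi)=\frac1{\zeta\sqrt N}\sum_j\big(Z_\xi(\tilde y^{(j)})^2-Z(1)\big),$$
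using fresh points after stopping. The $\tilde W_i$ are iid, and each is independent of the preceding steps. Before stopping, the conditional mean of $\|W_i-\tilde W_i\|^2$ is $O(\lambda)$. Hence $N^{-1/2}(W_i-\tilde W_i)$ is negligible.

Define
$$V_0=0,\qquad V_{i+1}=PV_i+\Pi'\tilde W_i,\qquad G_i=\Pi\tilde W_i+V_{i+1}-V_i .$$
Consecutive frames differ by $O(\lambda)$, and so do the fields $F_i$. Unrolling the first line of (12) shows that the forcing $h\Pi'QF_i$ contributes only $O(h(\rho^i+\lambda))$ to $v_{i+1}-v_i$. The total contribution of the errors is amplified by at most $2/(1-\rho)$. Thus, up to negligible errors,
$$w_i=h\Pi QF_i+N^{-1/2}\Pi\tilde W_i,\qquad m_i=h\max[\psi_i-sG_i].\tag{16}$$

*Averaging.* In (11), the noise in $w_i$ contributes a martingale of variance $O(T/N)\to0$. It remains to average $\sum_iA_im_i$.

Fix a lag $L$. Replace $(A_i,\psi_i)$ by $(A_{i-L},\psi_{i-L})$, and replace $G_i$ by its part $G_i^L$ that involves only $\tilde W_{i-L},\dots,\tilde W_i$. After the first $L$ steps are discarded, the total mean error is $O(\rho^L+L\lambda)$.

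By the central limit theorem and Lemma 1(d), $G_i^L$ converges in law to a Gaussian function. Its second moments are bounded, so it also converges in the Wasserstein-1 distance. On $\mathcal H_l$ with $l\ge3$, the stationary increment of $V_i$ has variance
$$\tau_l\Big(1+\frac{(1-\rho_l)^2}{1-\rho_l^2}\Big)=\frac{2\tau_l}{1+\rho_l}.$$
For $l=1,2$ the variance of $G_i$ is $\tau_l$, which agrees with the right-hand expression. The Gaussian limit is therefore within $O(\rho^L)$ of $G$ in that distance.

The maximum is Lipschitz and $G$ is symmetric. Hence, given the history before step $i-L$, the variable $\max[\psi_{i-L}-sG_i^L]$ has mean $g+O(\rho^L)+o(1)$, where $g$ is evaluated as in (4) at step $i-L$. After centering, these variables are martingale differences of bounded variance along each residue class modulo $L+1$. By Doob's inequality, their partial sums weighted by $hA_{i-L}$ tend uniformly to zero in probability.

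Let $T\to\infty$ and then $L\to\infty$. Up to stopping, the frames satisfy the Euler scheme for (4) with a cumulative error that tends uniformly to zero in probability. Gronwall's inequality shows that they converge uniformly to the solution. In particular, they stay in $\mathcal N$ with probability tending to one. In its own frame, each estimate lies between $(1-O(\lambda))B$ and $(1+O(\lambda))B$, which proves the theorem. ∎

## IV. Examples

The three examples below are worked analytically.

### A. Chaotic Nonlinear Oscillator

The Duffing oscillator studied in [1],
$$\dot x_1=x_2,\qquad \dot x_2=-0.05x_2+x_1-x_1^3+0.4\cos(1.3t),$$
has constant divergence. Theorem 1 applies to its rectangular initial set, however strongly the flow folds it.

A natural way to choose $N$ is to divide an accuracy budget $\epsilon$ and a confidence budget $\delta$ equally among the steps. The sample bound of [1] then prescribes $N=\Theta(T\log T)$. With this choice, the volume is overestimated by a factor of at least $\exp(c'\sqrt{T/\log T})$, for some $c'>0$, with probability tending to one.

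### B. Linear Systems

For linear systems the wrapping can be computed exactly. Put $\gamma_{n,k}=\mathbb E\max G$.

**Corollary 1.** Let $f$ be affine in $x$, and let $R_0$ be an ellipsoid. If $T,N\to\infty$ with $T/\sqrt N\to\vartheta\in[0,\infty]$, then
$$\frac{|\hat R_T|}{|R_T|}\longrightarrow\exp(n\gamma_{n,k}\vartheta)\quad\text{in probability}.$$
For $k\ge2$, with constants depending only on $n$,
$$\gamma_{n,k}\asymp k^{(n-3)/2}\sqrt{\log k}.$$

*Proof.* The case $\vartheta=\infty$ follows from Theorem 1. Otherwise, let $J=\partial_xf$. Lemma 1(c) gives $\psi=\operatorname{tr}J/n$. By (4), the center follows the flow, and $\Sigma=AA^\top$ satisfies
$$\dot\Sigma=J\Sigma+\Sigma J^\top+2s\gamma_{n,k}\Sigma .$$
Since $s(t_1-t_0)=\vartheta$, the final limit is the true ellipsoid dilated about its center by $e^{\gamma_{n,k}\vartheta}$.

Let $W$ be the centered Gaussian function with the covariance in Lemma 1(d). Its constant component does not affect $\mathbb E\max W$. Adding an independent centered function cannot decrease an expected maximum, and $1\le2/(1+\rho_l)\le2$. Thus
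$$\mathbb E\max W\le\gamma_{n,k}\le\sqrt2\,\mathbb E\max W .$$
The identities $q_j(1)=\binom{j+n-1}{j}$ and $q_j'(1)=q_j(1)\,j(j+n)/(n+1)$ give $Z(1)\asymp k^{n+1}$ and $\zeta\asymp k^{n+3}$. Since $|Z_\xi|\le Z(1)$ on $B$ and $\beta(Z_\xi^2)=Z(1)$,
$$\operatorname{Var}W(\xi)\le Z(1)^3/\zeta^2\asymp k^{n-3}.$$
By Bernstein's inequality, $\max|W|$ is at most twice its maximum on a net of $O(k^{n-1})$ points. This proves the upper bound.

Bernstein's inequality also shows that $\theta\mapsto Z(\cos\theta)$ is $kZ(1)$-Lipschitz. It is therefore at least $Z(1)/2$ for $\theta\le1/(2k)$. Suppose its absolute value exceeds $Z(1)/4$ at some $\theta\le2$. Integrating its square over the zone $[\theta,\theta+1/(8k)]$ of $\mathbb S^{n+1}$ gives $Z(1)\gtrsim Z(1)^2\theta^n/k$, so $\theta\le K/k$ for some $K=K(n)$.

If the angle between $\xi$ and $\eta$ lies in $[(K+1)/k,1]$, it follows that $Z_\xi^2-Z_\eta^2\ge\frac3{16}Z(1)^2$ on a cap of $\mathbb S^{n+1}$ of radius $1/(2k)$. This difference has mean zero, so $\operatorname{Var}(W(\xi)-W(\eta))\gtrsim k^{n-3}$. An arc of length one contains on the order of $k$ points with such pairwise angles. Sudakov's inequality gives the lower bound for large $k$, and $\gamma_{n,k}>0$ covers the remaining orders. ∎

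Thus the volume ratio tends to one exactly when $N/T^2\to\infty$, even for $\dot x=0$. As the order grows, the wrapping coefficient tends to zero in the plane, but it diverges in every dimension $n\ge3$.

### C. Quadratic Shear

Let $\dot x_1=0$ and $\dot x_2=x_1^2$, with $R_0$ the unit disc and $t_0=0$. The reachable set at time $t$ is
$$\{x:\ x_1^2+(x_2-tx_1^2)^2\le1\}.$$
It has area $\pi$, and it is a sublevel set of a sum of squares of quadratics.

Take $N/T^2\to\infty$, so that $s=0$. In the frame $\bar x=(0,\bar x_2)$, $A=rI$, the field is $F(y)=(0,ry_1^2)$, and
$$F^\perp(\cos\theta,\sin\theta)=\tfrac r4(\sin\theta+\sin3\theta).$$
Lemma 1(c) gives $b=(0,r/4)$, $\Lambda=0$ and $g=r/4$. Equation (4) becomes $\dot r=\dot{\bar x}_2=r^2/4$. For every $t<4$ and **every order $k$**, the estimate therefore converges to the disc with
$$r(t)=\frac4{4-t},\qquad \bar x(t)=\big(0,\,r(t)-1\big).$$
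Its area diverges as $t\uparrow4$. Neither additional samples nor a higher fixed order changes this limit.

## V. Conclusion

Restarting the Christoffel estimator has a cost that its coverage guarantee does not reveal. Under constant divergence, sampling fluctuations inflate the volume at a rate of order at least $N^{-1/2}$ per step, for every shape. Linear systems started from ellipsoids attain this rate. When there are enough samples to suppress the fluctuations, frequent restarts from an ellipsoid still reduce every fixed order to the ellipsoidal equation (4). Where long simulations are available, these results favor retaining the simulated trajectories over resampling from the estimate.

Theorem 2 assumes an ellipsoidal initial set, because Lemma 1 gives only local contraction. We do not know whether repeated fitting drives every initial set toward an ellipsoid. Disturbances, and orders that grow with the number of steps, also remain to be treated.
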